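# Majorization-Minimization for Non-Convex Finite Sums without Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPI-MM algorithm of Zhang, Zhou, Yang and Feng finds an $\epsilon$-stationary point of a sum of $n$ smooth functions with $O(n+\sqrt n\,\epsilon^{-2})$ gradient evaluations. It needs independent samples and repeated full passes. We remove both requirements and let the components arrive along any irreducible Markov chain with uniform stationary law. If $\tau_2,\dots,\tau_n$ are the relaxation times of the chain, our algorithm needs $\tilde O(\Gamma\epsilon^{-2})$ samples after seeing each component once, where $\Gamma=(\sum_j\tau_j^2)^{1/2}$. For independent samples this is the SPI-MM rate, with no logarithmic loss. For symmetric chains, the best earlier bound we know of has $\sum_j\tau_j$ in place of $\Gamma$, which is larger by up to a factor $\sqrt n$. We also prove that $\Gamma$ is optimal, up to logarithms, for every symmetric chain.

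## 1 Introduction

We study the problem
$$\min_{\theta\in\mathbb R^p}\ \Phi(\theta)=f(\theta)+h(\theta),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
with smooth non-convex components $f_i$ and a regularizer $h$ that need be neither smooth nor convex.

Majorization-Minimization (MM) [Lange et al., 2000] reduces (1) to a sequence of surrogate problems. Zhang et al. [2019] added the SPIDER correction [Fang et al., 2018] to the surrogates. Their main theorem gives $\mathbb E\|\nabla\Phi\|\le\epsilon$ after $O(n+\sqrt nL\Delta\epsilon^{-2})$ gradient evaluations, where $L$ is the smoothness constant and $\Delta$ the initial gap. When components can be accessed freely, this order cannot be lowered [Peng et al., 2026].

The theorem does, however, depend on free access. It draws independent mini-batches and makes a full pass every $\sqrt n$ iterations. When the data sit on the nodes of a network and the model travels by a random walk, consecutive samples are dependent, and a full pass costs a cover time. Existing MM and variance-reduced methods for this situation pay at least order $n$ in front of $\epsilon^{-2}$, even on an expander.

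We determine what replaces $\sqrt n$ under such sampling. Our contributions are the following.

- We give an estimator of an average from a few runs of the chain, each of length $m$, with error $O(\Gamma/m)$. Its weights use only visit counts.
- We build on it an MM algorithm, INT-MM, that needs $\tilde O(\Gamma L\Delta\epsilon^{-2})$ samples after one initial cover (Theorem 1). The theorem contains the guarantee of Zhang et al. as a special case and allows a non-smooth non-convex $h$. The coefficient of $\epsilon^{-2}$ falls from $n$ to $\sqrt n$ on expanders, and from $n$ to $\tilde O(n^{2/3})$ on the three-dimensional torus.
- For every symmetric chain, we prove a lower bound for all randomized algorithms that matches up to logarithms (Theorem 2). It matches up to a constant when the relaxation time is bounded.

## 2 Related Work

MISO [Mairal, 2015] is the basic incremental MM scheme. Variance-reduced MM was developed by Zhang et al. [2019] and Phan et al. [2023]. The recursive gradient estimator comes from SARAH [Nguyen et al., 2017], and the $\sqrt n$ rate from SPIDER [Fang et al., 2018]; see also PAGE [Li et al., 2021]. Xu et al. [2019] extended this rate to non-convex regularizers, and we treat $h$ as they do. These variance-reduced methods all draw fresh independent samples.

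Optimization along a random walk was studied by Johansson et al. [2009]. Markovian SGD [Sun et al., 2018; Dorfman and Levy, 2022] needs bounded noise and has a rate of order $\epsilon^{-4}$ at best. The closest works to ours are two methods with rate $\epsilon^{-2}$. MC-SAG [Even, 2023] needs $\tilde O(t_{\rm hit}L\Delta\epsilon^{-2})$ steps, where $t_{\rm hit}$ is the maximal hitting time. The MM method RMISO [Powell and Lyu, 2024] replaces $t_{\rm hit}$ by the target time, which is of order $\sum_j\tau_j$ for a symmetric chain. Theorem 1 replaces this $\ell_1$ norm of the relaxation times by their $\ell_2$ norm.

The quantity $\Gamma$ is known in probability. For lazy transitive reversible chains, it is the order of the time until two independent trajectories intersect [Peres et al., 2017].

Several of our tools are borrowed. Nested and binary-tree gradient estimators appear in [Zhou et al., 2018; Asi et al., 2021; Arora et al., 2023]. Making an error factor into a product is the principle behind sequential Monte Carlo [Halton, 1962] and doubly robust estimation [Robins et al., 1994]. Lemma 2 is a standard forward-backward martingale bound [Lyons and Zheng, 1988]. Our hard function adapts the gates and radial map of Peng et al. [2026], which build on Carmon et al. [2020]. Splitting a hard function between distant states is also used by Even [2023]. The new ingredients are the estimator (2) with its bound in terms of $\Gamma$, and the use of the chain's resolvent to distribute hidden information among components.

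## 3 Proposed Algorithm

Section 3.1 fixes the setting and Section 3.2 explains the obstacle for existing MM methods. The algorithm is in Section 3.3, the guarantees in Section 3.4, and the proofs in Sections 3.5 and 3.6.

### 3.1 Preliminaries

**Assumption 1.** Problem (1) has $n\ge2$ and satisfies:

1. $h$ is proper and lower semicontinuous, and $\Phi(\theta_0)-\inf\Phi\le\Delta$ for some $\Delta\in(0,\infty)$;
2. every $\nabla f_i$ is $L$-Lipschitz.

We measure stationarity by $\operatorname{dist}(0,\partial\Phi(\theta))$, where $\partial\Phi=\nabla f+\partial h$ is the Fréchet subdifferential. For differentiable $h$ this is $\|\nabla\Phi(\theta)\|$.

**Definition 1 (Markov IFO).** Let $i_1,i_2,\dots$ be a Markov chain on $[n]$ with an irreducible doubly stochastic transition matrix $P$. At step $s$ the algorithm sees $i_s$ and may make incremental first-order oracle (IFO) calls $\theta\mapsto(f_{i_s}(\theta),\nabla f_{i_s}(\theta))$. No other component is available at that step. The cover time $N_{\rm cov}$ is the first step by which every index has appeared.

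Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $S=(P+P^\top)/2$, and let $G$ be the pseudo-inverse of $I-S$. Put
$$\tau_j=\frac1{1-\lambda_j},\qquad \tau=\tau_2=\|G\|,\qquad \Gamma=\Big(\sum_{j\ge2}\tau_j^2\Big)^{1/2}=\|G\|_F,\qquad \Lambda=1+\log_2\frac{n\tau^2}{\Gamma^2}.$$
Since $\tau_j\ge1/2$, we have $\max\{\tau^2,n/8\}\le\Gamma^2\le n\tau^2$. Hence
$$1\le\Lambda\le1+\log_2\min\{n,8\tau^2\}.$$
Independent uniform sampling has $\tau=1$, $\Gamma=\sqrt{n-1}$ and $\Lambda\le2$.

### 3.2 The MM Algorithms

Classic MM minimizes an upper bound on $\Phi$ that is tight at the current iterate. SPI-MM uses a mini-batch surrogate instead, and corrects its slope by averaging sampled gradient differences.

Along a Markov chain, a plain average of $m$ samples can have squared error of order $\tau/m$. The usual SPIDER balance then gives the coefficient $(\tau\,\mathbb EN_{\rm cov})^{1/2}$, which is about $n^{5/6}$ on the three-dimensional torus. Reaching $\Gamma\asymp n^{2/3}$ calls for a different average.

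### 3.3 The INT-MM Algorithm

**Intersection estimator.** Suppose we want $\bar\delta=\frac1n\sum_i\delta_i$, where the vector $\delta_i$ can be evaluated only while the chain is at $i$.

A *run* of length $m$ first discards a $\mathrm{Binomial}(b,\frac12)$ number of indices, where $b=\lceil4\tau\ln n\rceil$, and then records the next $m$ indices. Perform $r$ runs. Let $w_i^a$ be $n/m$ times the number of occurrences of $i$ in run $a$, and define
$$\hat\delta=\frac1n\sum_{i=1}^n\Big[1-\prod_{a=1}^r(1-w_i^a)\Big]\delta_i
=\sum_{a=1}^r\frac1m\sum_{i\in\text{run }a}\delta_i\prod_{a'<a}(1-w_i^{a'}). \tag{2}$$
The inner sum on the right counts multiplicities. This form shows that $\hat\delta$ can be accumulated online, storing only visit counts.

For $r=1$, (2) is the plain average. For $r=2$ the weight is $w^1_i+w^2_i-w^1_iw^2_i$, so the correction acts where the two runs intersect. Let
$$V(m)=\min\Big\{\frac{\tau}{m},\ \frac{\Gamma^2}{m^2},\ \frac{n\tau\Gamma^2}{m^3}\Big\}.$$
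We write $\mathrm{Est}_m(\delta)$ for (2) with $r=1,2$ or $3$, according to which term attains this minimum.

**Generalized surrogate.** Let $g_t$ be any base surrogate with $L$-Lipschitz gradient, formed from information already collected. The choice $g_t=0$ is allowed, and a larger Lipschitz constant is handled by enlarging $L$. Given an estimate $v_t$ of $\nabla f(\theta_t)$, set
$$\bar g_t(\theta)=g_t(\theta)+\langle v_t-\nabla g_t(\theta_t),\theta-\theta_t\rangle+3L\|\theta-\theta_t\|^2+h(\theta). \tag{3}$$
This has the form used in SPI-MM. Since $h\ge\inf\Phi-f$, it is coercive. It is also lower semicontinuous, so it has a minimizer.

**INT-MM algorithm.** The run lengths are, for $k\ge0$,
$$m_k=\big\lceil2^kM\sqrt{\alpha_k}\,\big\rceil,\qquad M=2^{11}\Lambda\Gamma,\qquad \alpha_k=\frac{2^kM}{\Gamma}\sqrt{V(2^kM)}. \tag{4}$$

> **Algorithm 1: INT-MM**
>
> **Input:** $\theta_0$, $T$, $L$, $\tau$, $\Gamma$.
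>
> Follow the chain until all indices have appeared, and compute $v_0=\nabla f(\theta_0)$.
>
> **For** $t=0,\dots,T-1$:
> 1. If $t\ge1$, let $2^k$ be the largest power of two dividing $t$, and let $t^-=t-2^k$. With $\delta_i=\nabla f_i(\theta_t)-\nabla f_i(\theta_{t^-})$, set $v_t=v_{t^-}+\mathrm{Est}_{m_k}(\delta)$.
> 2. Choose $\theta_{t+1}\in\arg\min\bar g_t$.
>
> **Output:** $\theta_\xi$, with $\xi$ uniform on $\{1,\dots,T\}$.

We call $k$ the *level* of $t$. The algorithm uses $P$ only through $\tau$ and $\Gamma$. Its gradient estimator stores $O(1+\log T)$ vectors and $O(n)$ counters.

### 3.4 Convergence Guarantees

Write $d_t=\theta_{t+1}-\theta_t$, $e_t=v_t-\nabla f(\theta_t)$ and $\mathcal D=\sum_{t<T}\mathbb E\|d_t\|^2$. We first record that the objective decreases in expectation.

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\Phi(\theta_T)\le\Phi(\theta_0)-L\mathcal D$.*

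**Theorem 1.** *Let Assumption 1 hold. Let $P$ be any irreducible doubly stochastic matrix, with any initial state. For $T=\lceil81L\Delta/\epsilon^2\rceil$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{dist}(0,\partial\Phi(\theta_\xi))^2\le\epsilon^2 .$$
*It makes at most two IFO calls per step, and the number of steps is at most*
$$N_{\rm cov}+C\,\Gamma\Lambda^2\,\frac{L\Delta}{\epsilon^2},$$
*where $C$ is an absolute constant.*

With free access, one computes $v_0$ by a direct pass and samples independently afterwards. Theorem 1 then gives $O(n+\sqrt nL\Delta\epsilon^{-2})$, the bound of Zhang et al. The leading term is the same for every chain with $\tau=O(1)$.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $P$ be symmetric and irreducible, let $i_1$ be uniform, and let $\epsilon^2\le L\Delta$. Consider any randomized algorithm that, in every dimension, uses at most $N$ steps and at most $q$ IFO calls per step, where $q$ is arbitrary but finite. Suppose that*
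$$N\le c\,\max\Big\{\sqrt n,\frac{\Gamma}{\log n}\Big\}\frac{L\Delta}{\epsilon^2}\qquad\text{or}\qquad \Pr(N_{\rm cov}>N)\ge\frac14 .$$
*Then on some instance satisfying Assumption 1 with $h=0$, its output $\hat\theta$ has $\|\nabla\Phi(\hat\theta)\|>\epsilon$ with probability at least $1/10$.*

So both terms of Theorem 1 are necessary, up to logarithms, for each individual symmetric chain. This holds even for algorithms that know $P$.

### 3.5 Proof of the Upper Bound

We bound the covariance of the visit counts, then the error of one estimate, then the accumulated error.

**Lemma 2.** *Let $i_1,\dots,i_m$ be a stationary trajectory and $w_i=\frac nm\#\{s:i_s=i\}$. Then $\mathbb Ew=\mathbf 1$ and $\Sigma:=\operatorname{Cov}(w)\preceq\frac{8n}mG$.*

*Proof.* The mean follows from stationarity. Since $\mathbf 1^\top w=n$, it suffices to test vectors $\varphi\perp\mathbf 1$. Put $u=G\varphi$, so that $2\varphi=(u-Pu)+(u-P^\top u)$. Extend the trajectory stationarily to times $0$ and $m+1$. Then
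$$\begin{aligned}2\sum_{s=1}^m\varphi(i_s)={}&\sum_{s=1}^m\big[u(i_{s+1})-Pu(i_s)\big]+\sum_{s=1}^m\big[u(i_{s-1})-P^\top u(i_s)\big]\\&+\big[u(i_1)-u(i_0)\big]+\big[u(i_m)-u(i_{m+1})\big].\end{aligned}$$
The first sum consists of martingale differences. So does the second in reversed time, because the reversed chain has matrix $P^\top$. Conditional means minimize squared error, so each bracket has second moment at most
$$\kappa=\mathbb E(u(i_1)-u(i_0))^2=\tfrac2nu^\top(I-S)u=\tfrac2n\varphi^\top G\varphi .$$
The right side therefore has $L^2$ norm at most $(2\sqrt m+2)\sqrt\kappa\le4\sqrt{m\kappa}$. Hence $\mathbb E(\varphi^\top w)^2\le(n/m)^2\,4m\kappa=\frac{8n}m\varphi^\top G\varphi$. ∎

**Lemma 3.** *Condition on the history before a call to $\mathrm{Est}_m$, and suppose it determines $\delta_1,\dots,\delta_n$. Then*
$$\mathbb E\|\mathrm{Est}_m(\delta)-\bar\delta\|^2\le2^{12}\,V(m)\max_i\|\delta_i\|^2 .$$

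*Proof.* Normalize so that $\|\delta_i\|\le1$. First suppose the runs are independent and stationary. By (2),
$$\bar\delta-\hat\delta=\frac1n\sum_i\delta_i\prod_{a=1}^r(1-w_i^a),\qquad\text{so}\qquad
\mathbb E\|\hat\delta-\bar\delta\|^2=\frac1{n^2}\sum_{i,j}(\Sigma_{ij})^r\langle\delta_i,\delta_j\rangle .$$
Lemma 2 and monotonicity of eigenvalues give $\|\Sigma\|\le8n\tau/m$ and $\|\Sigma\|_F\le8n\Gamma/m$. Also $|\Sigma_{ij}|\le\|\Sigma\|$. For $r=1,2,3$, the mean squared error is thus at most, respectively,
$$\frac{\|\Sigma\|}{n}\le\frac{8\tau}m,\qquad\frac{\|\Sigma\|_F^2}{n^2}\le\frac{64\Gamma^2}{m^2},\qquad\frac{\|\Sigma\|\,\|\Sigma\|_F^2}{n^2}\le\frac{512\,n\tau\Gamma^2}{m^3}.$$

Now consider the actual runs. Let $\bar P=(I+P)/2$. For $\varphi\perp\mathbf 1$, the bound $\|P\|\le1$ gives
$$\|\bar P\varphi\|^2\le\tfrac12\big(\|\varphi\|^2+\varphi^\top S\varphi\big)\le\big(1-\tfrac1{2\tau}\big)\|\varphi\|^2 .$$
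So $\|\bar P^b-\frac1n\mathbf 1\mathbf 1^\top\|\le e^{-b/(4\tau)}\le1/n$, and every entry of $\bar P^bP$ is at most $2/n$. Given everything before a run, its first recorded index is distributed as a row of $\bar P^bP$. The joint law of the runs is therefore at most $2^r\le8$ times the law of independent stationary runs. Multiplying the bounds above by $8$ proves the claim. ∎

**Lemma 4.** *We have $\sum_{k\ge0}\alpha_k^{1/2}\le\sum_{k\ge0}\alpha_k^{1/4}\le26\Lambda$ and $\sum_{t<T}\mathbb E\|e_t\|^2\le L^2\mathcal D$.*

*Proof.* By (4),
$$\alpha_k^2=\min\Big\{\frac{2^kM}{\Gamma^2/\tau},\ 1,\ \frac{n\tau}{2^kM}\Big\}.$$
At most $\Lambda$ values of $k$ have $2^kM\in[\Gamma^2/\tau,n\tau]$. On either side of this interval, $\alpha_k^{1/4}$ decays geometrically with ratio $2^{-1/8}$. Hence $\sum_k\alpha_k^{1/4}\le\Lambda+2/(1-2^{-1/8})\le26\Lambda$. As $\alpha_k\le1$, the first claim follows.

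The function $V$ is decreasing, and $V(\gamma m)\le\gamma^{-3}V(m)$ for $0<\gamma\le1$. So $V(m_k)\le\alpha_k^{-3/2}V(2^kM)$, which gives
$$\sum_k2^k\sqrt{V(m_k)}\le\frac\Gamma M\sum_k\alpha_k^{1/4}\le\frac1{64}. \tag{5}$$

Let $\zeta_u=e_u-e_{u^-}$ be the error of the estimate made at iteration $u$. If $u$ has level $k$, then Lemma 3, smoothness and Cauchy–Schwarz give
$$\mathbb E\|\zeta_u\|^2\le2^{12}V(m_k)L^2\,2^k\sum_{t=u^-}^{u-1}\mathbb E\|d_t\|^2 .$$
The intervals $[u^-,u)$ of a fixed level are disjoint.

Since $e_0=0$, unrolling the recursion gives $e_t=\sum_ke_{t,k}$. Here $e_{t,k}=\zeta_{2^k\lfloor t/2^k\rfloor}$ if the $k$-th binary digit of $t$ is one, and $e_{t,k}=0$ otherwise. Each $\zeta_u$ of level $k$ is used by at most $2^k$ values of $t$. Therefore
$$\sum_{t<T}\mathbb E\|e_{t,k}\|^2\le2^{12}\,4^kV(m_k)L^2\mathcal D .$$
Take square roots, sum over $k$ by Minkowski's inequality, and apply (5). ∎

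*Proof of Lemma 1.* The inequality $\bar g_t(\theta_{t+1})\le\bar g_t(\theta_t)$ and the smoothness of $g_t$ give
$$\langle v_t,d_t\rangle+\tfrac{5L}2\|d_t\|^2+h(\theta_{t+1})\le h(\theta_t).$$
Add $f(\theta_{t+1})\le f(\theta_t)+\langle\nabla f(\theta_t),d_t\rangle+\frac L2\|d_t\|^2$ to obtain
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\langle e_t,d_t\rangle-2L\|d_t\|^2\le\frac{\|e_t\|^2}{2L}-\frac{3L}2\|d_t\|^2 .$$
The weights in (2) are bounded and $\Phi$ is bounded below. By induction on $t$, this inequality shows that $e_t$ and $d_t$ are bounded random variables, so $\mathcal D<\infty$. Now sum over $t$, take expectations and use Lemma 4. ∎

*Proof of Theorem 1.* Lemma 1 gives $\mathcal D\le\Delta/L$. Optimality in (3) gives
$$0\in\nabla g_t(\theta_{t+1})-\nabla g_t(\theta_t)+v_t+6Ld_t+\partial h(\theta_{t+1}).$$
Hence $\operatorname{dist}(0,\partial\Phi(\theta_{t+1}))\le\|e_t\|+8L\|d_t\|$. By Minkowski's inequality and Lemma 4,
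$$\mathbb E\operatorname{dist}(0,\partial\Phi(\theta_\xi))^2\le\frac{81L^2\mathcal D}T\le\frac{81L\Delta}{T}\le\epsilon^2 .$$

At most $(T-1)2^{-k}$ iterations have level $k$, and each uses at most $3(m_k+b)$ steps. By (4) and Lemma 4, the number of steps after the initial cover is at most
$$(T-1)\big(78M\Lambda+6(b+1)\big).$$
Finally, $T-1\le81L\Delta/\epsilon^2$, and $b+1=O(\Gamma\Lambda)$ because
$$\tau\log_2n\le\tau\Lambda+2\tau\log_2(\Gamma/\tau)\le3\Gamma\Lambda .\qquad∎$$

### 3.6 Proof of the Lower Bound

The hard function has many stages. To pass a stage, the algorithm must learn a hidden direction whose pieces are spread among the components. We first describe how to spread them so that the chain collects them slowly.

A *code of strength* $\sigma>0$ is a family $a_1,\dots,a_n\in\mathbb R^n$ with $\|a_i\|\le1$ whose mean $\bar a$ has norm $\sigma$. A set $I\subseteq[n]$ *exposes* the coordinates in $\bigcup_{i\in I}\operatorname{supp}a_i$. Its *exposure* is the sum of $\bar a_x^2/\sigma^2$ over these coordinates.

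Given codes $a^1,a^2,\dots$ of a common strength, put $s_0=1$ and
$$s_j=\min\big\{s\ge s_{j-1}:\ \{i_{s_{j-1}},\dots,i_s\}\text{ has exposure}>\tfrac1{64}\text{ for the code }a^j\big\}.$$
These stopping times depend only on the trajectory, and $s_1\le N_{\rm cov}$.

**Lemma 5.** *Let $P$ be symmetric and irreducible, and let $i_1$ be uniform. There are codes of a common strength $\sigma$ and a number $m_*>0$ such that*
$$\sigma m_*\ge c_0\max\{\sqrt n,\Gamma/\log n\}\qquad\text{and}\qquad\Pr(s_J>Jm_*)\ge\tfrac14\quad\text{for all }J\ge1,$$
*where $c_0>0$ is absolute.*

*Proof.* Let $\ell=5+\log_2n$. We give three constructions with the required probability bound:

- (a) $\sigma m_*=\sqrt n/128$, if $n\ge128$;
- (b) $\sigma m_*=\tau/128$, always;
- (c) $\sigma m_*\ge\Gamma/(4096\sqrt\ell)$, if $\Gamma\ge128\tau\ell$.

Taking the best available one proves the lemma. Indeed, (b) covers $n<128$ because $\tau\ge1/2$, and it also covers $\Gamma<128\tau\ell$.

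**(a)** Let $a_i$ be the $i$-th basis vector in every stage, so $\sigma=n^{-1/2}$. A stage needs more than $n/64$ distinct indices. Thus $s_j-s_{j-1}>n/64-1\ge n/128=:m_*$.

**(b)** Let $\mathcal E(\chi)=\frac1{2n}\sum_{i,j}P_{ij}(\chi_i-\chi_j)^2$. Take an eigenvector $\phi$ of $I-P$ with eigenvalue $1/\tau$, signed so that $B=\{\phi\le0\}$ has at least $n/2$ elements. Its positive part $\phi_+$ is non-zero. From $P\phi_+\ge P\phi$ we get $\mathcal E(\phi_+)\le\|\phi_+\|^2/(n\tau)$.

We use the dyadic truncation of Maz'ya [1985]. For $k\in\mathbb Z$, let
$$\chi_k=\min\{1,(2^{-k}\phi-1)_+\},\qquad A_k=\{\phi\ge2^{k+1}\}.$$
Then $\phi_+=\sum_k2^k\chi_k$, and every $\chi_k$ is a nondecreasing function of $\phi$. Hence $\sum_k4^k\mathcal E(\chi_k)\le\mathcal E(\phi_+)$. Also $\|\phi_+\|^2\le16\sum_k4^k|A_k|$. So some non-empty $A=A_k$ satisfies $\mathcal E(\chi_k)\le16\sigma/\tau$, where $\sigma=|A|/n$.

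Say that a *passage* starts at step $s$ if $i_s$ lies in one of $A,B$ and the next visit to $A\cup B$ lies in the other. By the Dirichlet principle [Bovier and den Hollander, 2015, Ch. 7], each of the two directions has stationary probability
$$\min\{\mathcal E(\chi):\chi|_A=1,\ \chi|_B=0\}\le16\sigma/\tau .$$

Use codes supported on one coordinate. In odd stages its value is $\mathbf 1\{i\in A\}$, and in even stages it is $\frac{|A|}{|B|}\mathbf 1\{i\in B\}$. Both have strength $\sigma$. Put $m_*=\tau/(128\sigma)$. If $i_1\in B$ and $s_J\le Jm_*$, then at least $J$ passages start by step $Jm_*$. By Markov's inequality this has probability at most $32\sigma m_*/\tau=1/4$. Since $\Pr(i_1\in B)\ge1/2$, the claim follows.

**(c)** Consider the resolvent
$$R=(I+\tau(I-P))^{-1}=\frac1{1+\tau}\sum_{k\ge0}\Big(\frac{\tau}{1+\tau}\Big)^kP^k .$$
It is symmetric and stochastic. Its eigenvalues are $1$ and $\tau_j/(\tau_j+\tau)\in[\tau_j/(2\tau),1/2]$, so $\|R\|_F^2\ge1+\Gamma^2/(4\tau^2)$.

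Entries below $1/n$ contribute at most $1$ to $\|R\|_F^2$. The others lie in at most $\ell$ dyadic ranges $[\beta,2\beta)$. Hence for some $\beta>0$, the number $Z$ of ordered pairs $(i,x)$ with $R_{ix}\ge\beta$ satisfies
$$\beta^2Z\ge\frac{\Gamma^2}{16\tau^2\ell}\ge1024\,\ell . \tag{6}$$

*The code.* Write $i\sim x$ if $R_{ix}\ge\beta$, and let $n_x=\#\{i:i\sim x\}\le1/\beta$. In every stage use
$$(a_i)_x=\begin{cases}n_x^{-1/2}&\text{if }i\sim x\text{ and }n_i\le n_x,\\0&\text{otherwise.}\end{cases}$$
The vector $a_i$ has at most $n_i$ non-zero entries, each at most $n_i^{-1/2}$, so $\|a_i\|\le1$.

Let $n_x^+=\#\{i\sim x:n_i\le n_x\}$. By symmetry $\sum_xn_x^+\ge Z/2$, while $\sum_xn_x=Z$. Cauchy–Schwarz and the bound $\bar a_x^2\le n_x/n^2$ give
$$\sigma^2=\frac1{n^2}\sum_{x:\,n_x>0}\frac{(n_x^+)^2}{n_x}\ge\frac Z{4n^2},\qquad\omega_x:=\frac{\bar a_x^2}{\sigma^2}\le W:=\frac4{\beta Z}. \tag{7}$$

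*Exposure is slow.* Start the chain at any state $z$ and make $m$ transitions. Coordinate $x$ is exposed only if the function $\varphi=R_{\cdot x}\ge0$ reaches $\beta$ along the trajectory. The definition of $R$ gives $P\varphi-\varphi\le\varphi/\tau$. Stop at the first time $\varphi\ge\beta$, or after $m$ transitions. Optional stopping gives
$$\beta\Pr(x\text{ is exposed})\le\varphi(z)+\frac1\tau\sum_{s=0}^{m-1}(P^s\varphi)(z).$$
Multiply by $\omega_x$ and sum over $x$. The vector $y=R\omega$ has entries in $[0,W]$ and mean $1/n$, and $\sum_{s<m}P^sy=\frac mn\mathbf 1+(I-P^m)Gy$. Thus
$$\beta\,\mathbb E[\text{exposure}]\le W+\frac m{n\tau}+\frac2\tau\|Gy\|_\infty .$$

Comparing eigenvalues shows that $Gy=\tau\sum_{k\ge1}R^k(y-\frac1n\mathbf 1)$. The $k$-th summand has sup norm at most $W\min\{1,2^{-k}\sqrt n\}$. So $\|Gy\|_\infty\le\tau W(\frac12\log_2n+2)$. With $m=\lfloor n\beta\tau/256\rfloor$, (6) and (7) yield
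$$\mathbb E[\text{exposure}]\le\frac{4\ell}{\beta^2Z}+\frac m{n\beta\tau}\le\frac1{128}.$$

By Markov's inequality and the strong Markov property, each stage has $s_j-s_{j-1}>n\beta\tau/256$ with conditional probability at least $1/2$. The number of such stages among the first $J$ stochastically dominates $\mathrm{Binomial}(J,\frac12)$. It is therefore at least $J/2$ with probability at least $1/2$. We may take $m_*=n\beta\tau/512$, and then (6) and (7) give
$$\sigma m_*\ge\frac{\tau\beta\sqrt Z}{1024}\ge\frac{\Gamma}{4096\sqrt\ell}.\qquad∎$$

The next lemma turns codes into hard instances.

**Lemma 6.** *There is an absolute $c_1>0$ with the following property. Take codes of strength $\sigma$ and suppose $J=\lfloor c_1\sigma L\Delta/\epsilon^2\rfloor\ge1$. Every algorithm with at most $N$ steps and $q$ calls per step has an instance, satisfying Assumption 1 with $h=0$, on which*
$$\Pr(\|\nabla\Phi(\hat\theta)\|>\epsilon)\ge\Pr(s_J>N)-\tfrac1{10}.$$

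*Proof.* **Construction.** Let $\theta=(\theta^1,\dots,\theta^J)$ with $\theta^j\in(\mathbb R^D)^n$, and let the initial point be $0$. For $j\le J$ and $x\le n$, draw independent uniform vectors $\varsigma_{j,x}\in\{\pm D^{-1/2}\}^D$. Put
$$u_{j,i}=\sigma^{-1}\big((a_i^j)_x\,\varsigma_{j,x}\big)_{x\le n},\qquad u_j=\frac1n\sum_iu_{j,i}.$$
Then $\|u_{j,i}\|\le1/\sigma$ and $\|u_j\|=1$.

Let $\psi(z)=z/\sqrt{1+\|z\|^2}$, $y_j=\langle u_j,\psi(\theta^j)\rangle$ and $y_0=1$. Fix a smooth nondecreasing $\eta$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
$$F_i(\theta)=\frac{\|\theta\|^2}{10}-\sum_{j=1}^J\eta(y_{j-1})\big(1+\langle u_{j,i},\psi(\theta^j)\rangle\big). \tag{8}$$
The average $F$ has $y_j$ in place of the inner product, so $F(0)-\inf F\le2J$.

The map $\psi$ and its first two derivatives are bounded independently of the dimension. Each summand in (8) involves at most two blocks, and each block occurs in at most two summands. As $\sigma\le1$, every $F_i$ is therefore $(C_0/\sigma)$-smooth for an absolute $C_0$.

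**Large gradient.** We claim that $y_J<1/2$ implies $\|\nabla F\|>1/8$. Let $j$ be the first index with $y_j<1/2$. Write $z=\theta^j$ and $\rho=\sqrt{1+\|z\|^2}$. Then
$$\nabla_{\theta^j}F=\frac z5-\frac\lambda\rho\big(u_j-y_j\psi(z)\big),\qquad\lambda=1+\eta'(y_j)(1+y_{j+1})\ge1,$$
with $\lambda=1$ if $j=J$.

If $\|z\|\le1$, then $\|y_j\psi(z)\|\le1/2$, and this vector has norm at least $\frac1{2\sqrt2}-\frac15>\frac18$.

If $\|z\|>1$, then $\gamma:=\langle u_j,z\rangle/\|z\|=y_j/\|\psi(z)\|<1/\sqrt2$. The component along $z$ is $\|z\|/5-\lambda\gamma/\rho^3$. The orthogonal part has norm $\lambda\sqrt{1-\gamma^2}/\rho\ge\lambda\gamma/\rho^3$. These two numbers sum to at least $1/5$, so the norm is at least $1/(5\sqrt2)>1/8$.

**Hiding.** Condition on the trajectory and on the algorithm's random seed. Suppose $s_J>N$, and for $s\le N$ let $j(s)=\min\{j\ge1:s_j>s\}$. Run the algorithm against a truncated oracle, which at step $s$ keeps only the summands $j\le j(s)$ in (8). Treat the output as one more query at step $N$.

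In this run, a query at step $s$ depends only on

- the vectors $\varsigma_{j,x}$ with $j<j(s)$, and
- the vectors $\varsigma_{j(s),x}$ with $x$ exposed by $\{i_{s_{j(s)-1}},\dots,i_s\}$.

That set has exposure at most $1/64$. Fix $j\ge j(s)$. By Cauchy–Schwarz, the vectors just listed contribute at most $1/8$ to $y_j$. Conditionally on them, the rest of $y_j$ is a Rademacher sum whose squared coefficients total at most $1/D$. Hoeffding's inequality gives $\Pr(y_j\ge1/4)\le e^{-D/128}$.

Choose $D$ with $(qN+1)Je^{-D/128}\le1/10$. With probability at least $9/10$, every query at every step $s$ then has $y_j<1/4$ for all $j\ge j(s)$. On this event the omitted summands vanish near each query. So the true and truncated runs coincide, and the output has $y_J<1/4$. Averaging over the trajectory and the seed, some fixed choice of the vectors $\varsigma_{j,x}$ gives $\|\nabla F(\hat\theta)\|>1/8$ with probability at least $\Pr(s_J>N)-1/10$.

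**Scaling.** Apply this argument to $f_i(\theta)=16\epsilon\varrho\,F_i(\theta/\varrho)$, where $\varrho=16C_0\epsilon/(\sigma L)$. Each $f_i$ is $L$-smooth, and the gradient bound becomes $2\epsilon$. The gap is at most $512C_0J\epsilon^2/(\sigma L)$, which is at most $\Delta$ for $c_1=1/(512C_0)$. ∎

*Proof of Theorem 2.* First suppose $\Pr(N_{\rm cov}>N)\ge1/4$. On $\mathbb R$, with initial point $0$, take
$$f_i(\theta)=\tfrac L2\theta^2+\big(\varsigma\sqrt{2L\Delta}+K(z_i-\bar z)\big)\theta .$$
Here $\varsigma$ is a uniform sign, and the $z_i$ are independent standard Gaussians with average $\bar z$. The gap is exactly $\Delta$.

Any proper subset of the variables $z_i-\bar z$ has a non-degenerate Gaussian law. So on a trajectory that misses an index, the total variation distance between the observations under the two signs tends to $0$ as $K\to\infty$. At every point, at least one sign gives $|f'|\ge\sqrt{2L\Delta}>\epsilon$. The failure probability is thus at least $1/8-o(1)$. For large $K$, some fixed instance has failure probability at least $1/10$.

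Now suppose the first condition holds with $c=c_0c_1/2$. Take the codes of Lemma 5, so that $N\le\frac12c_1\sigma m_*L\Delta/\epsilon^2$. Let $J=\lfloor c_1\sigma L\Delta/\epsilon^2\rfloor$.

If $J\ge1$, then $N\le Jm_*$, and Lemmas 5 and 6 give failure probability at least $\frac14-\frac1{10}>\frac1{10}$. If $J=0$, then $N\le m_*$. Hence $\Pr(N_{\rm cov}>N)\ge\Pr(s_1>m_*)\ge1/4$, and the first part applies. ∎

## 4 Examples

We evaluate the bounds for simple random walk on regular graphs with $n$ vertices. On the torus of fixed dimension $d$, the relaxation times are of order $n^{2/d}/\|k\|^2$, indexed by the non-zero integer vectors $k$ in a centered box of side $n^{1/d}$. On the $d$-dimensional hypercube they equal $d/(2k)$ with multiplicity $\binom dk$. Summing gives the following orders.

| Graph | $\tau$ | Earlier coefficient $\sum_j\tau_j$ | New coefficient $\Gamma$ |
|---|---|---|---|
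| Expander | $1$ | $n$ | $\sqrt n$ |
| Hypercube | $\log n$ | $n$ | $\sqrt n$ |
| Torus, $d\ge5$ | $n^{2/d}$ | $n$ | $\sqrt n$ |
| Torus, $d=4$ | $\sqrt n$ | $n$ | $\sqrt{n\log n}$ |
| Torus, $d=3$ | $n^{2/3}$ | $n$ | $n^{2/3}$ |
| Torus, $d=2$ | $n$ | $n\log n$ | $n$ |
| Cycle | $n^2$ | $n^2$ | $n^2$ |

By Theorems 1 and 2, the last column is the optimal coefficient of $L\Delta\epsilon^{-2}$. This holds up to a constant in the first row and up to logarithms in the others.

In particular, from dimension four upward a random walk on the torus gives the same leading term as independent sampling, up to logarithms, although its relaxation time is polynomial in $n$. In dimensions one and two, no polynomial improvement over the earlier methods is possible.

## 5 Conclusions

The SPI-MM guarantee extends from independent samples to Markov samples, with $\sqrt n$ replaced by the $\ell_2$ norm of the relaxation times. For every symmetric chain this coefficient is optimal up to logarithms.

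Two questions remain open. The upper and lower bounds can differ by a factor $O(\Lambda^2\log n)$. For non-symmetric chains Theorem 1 holds but need not be sharp: under a deterministic cyclic order, for example, full-gradient MM has coefficient $n$, while $\Gamma\asymp n^2$.
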